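# The weakest connections that sustain free recall in a working memory network

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how weak the connections of the free recall model of working memory can be before recall becomes impossible. The model has hypercolumns of $m$ minicolumns, adaptation gain $g$ and adaptation decay rate $\alpha\in(0,1)$. Its weight matrix is symmetric, with constant row sums in each block. We minimize the leading eigenvalue over all such networks, with any number of hypercolumns, whose uniform equilibrium is not globally asymptotically stable. We show that the infimum equals

$$\log m+\sqrt{g\log(1+m^2/g)}$$

up to absolute constant factors, for all $m\ge2$, $g$ and $\alpha$. For large $m$ and $g\le m^2$, this order is attained by a Hebbian network with an equilibrium or periodic orbit that always overlaps a stored pattern. The stability of that solution is not addressed. Hence, when $m$ is large and $g\ll m^2$, recalling solutions exist far below the Hopf value $m(1+\alpha)$.

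**Key words:** Working memory, Free recall, Global stability, Relative entropy, Travelling wave

## 1 Introduction

Working memory keeps a few items available after the stimulus that carried them has gone. In the attractor network of Lansner et al. [2], it does so by reactivating them. The network is divided into $n$ hypercolumns, and $m$ minicolumns compete within each of them. Recurrent connections hold a stored pattern, and adaptation releases it. If the connections are too weak, all outputs tend to $1/m$ and nothing is recalled.

Villani et al. [3] analyze synchronization and oscillation in this model for $m=2$. For general $m$, Li, Liu, Liu and Hu [1] obtain two conditions. Under large enough adaptation, recall is impossible if the eigenvalues of the weight matrix are below $2(1+\alpha)$. Under further hypotheses, a stable limit cycle appears when the leading eigenvalue $\mu_1$ passes $m(1+\alpha)$. The two values differ by the factor $m/2$.

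Related models suggest what may happen between them. Without adaptation, $2$ is the sharp dimension-free stability constant of softmax feedback [4], while ordered states of the mean-field Potts model appear at a coupling of order $\log m$ [5]. Adaptation produces transitions between memories in Potts networks [6], where coexistence of a limit cycle with a stable silent state has been located numerically [7]. It also produces travelling pulses in neural fields [8]. To our knowledge, the least coupling that sustains activity has not been determined as a function of $m$ and the adaptation.

In this paper, we determine it up to absolute constants, under the assumptions of [1] and with $n$ unrestricted. We first construct, for large $m$ and $g\le m^2$, a recalling solution of a weakly connected Hebbian network. Then we prove that every network whose connections are weaker by a constant factor is globally stable. The threshold has order $\log m$ for weak adaptation, order $\sqrt{g\log m}$ over a wide intermediate range, and order $m$ for $g\ge m^2$.

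The stability proof uses the multipliers of Popov [9] and of Zames and Falb [10]. The difficulty is that the slope of the softmax reaches $1/2$ for every $m$. We overcome it by keeping the relative entropy that the Zames–Falb inequality discards, and by using the positivity of the outputs.

Section 2 states the problem. Section 3 proves the two bounds, with some estimates deferred to the appendices. Section 4 gives two examples.

## 2 Problem formulation

Let $m\ge2$. The free recall model of [1], with $g$ written for $\bar g_a$, is

$$\dot s=Wo-s-a,\qquad \dot a=go-\alpha a,\qquad o_{ij}=\frac{e^{s_{ij}}}{\sum_{l=1}^m e^{s_{il}}},\tag{1}$$

where $g>0$ and $0<\alpha<1$. Here $s_{ij}$, $a_{ij}$ and $o_{ij}$ are the state, adaptation and output of minicolumn $j$ in hypercolumn $i$. The matrix $W$ consists of $m\times m$ blocks $W_{ik}$, with $W_{ii}=0$.

**Assumption 1.** $W=W^T$.

**Assumption 2.** In each block $W_{ik}$, all rows have the same sum.

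The third assumption of [1] follows from these two. Let $E\subset\mathbb R^{mn}$ be the space of vectors that sum to zero in every hypercolumn. It is invariant under $W$. The parameter $\mu_1$ of [1] is the largest eigenvalue of $W$ on $E$.

The system has a *uniform equilibrium* $(s_0,a_0)$ with $o=\mathbf 1/m$. For $x=s-s_0$, $y=a-a_0$ and $u=o-\mathbf 1/m\in E$, we have

$$\dot x=Wu-x-y,\qquad \dot y=gu-\alpha y,\tag{2}$$

and $o$ is the blockwise softmax of $x$.

**Definition 1.** The *recall threshold* $\mu^*(m,g,\alpha)$ is the infimum of $\mu_1$ over all $n$ and all $W$ satisfying Assumptions 1–2 for which the uniform equilibrium is not globally asymptotically stable.

A pattern $z=[z_1,\dots,z_n]$ selects one minicolumn in each hypercolumn. We call $W$ *Hebbian* if the weight between minicolumns of different hypercolumns is a fixed positive multiple of the number of stored patterns containing both. Repeated patterns are allowed.

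**Definition 2.** A solution is *recalling* if at every time $t$ some stored pattern $z$ satisfies $\frac1n\sum_i o_{iz_i}(t)\ge0.9$.

**Remark 1.** In [1] the level $0.9$ is required of each selected output. Definition 2 requires it of their average, but at all times.

We will compare $\mu^*$ with

$$\Theta=\log m+\sqrt{g\log(1+m^2/g)}.$$

## 3 Analysis of the dynamical system

We write $p$ for differentiation. For $c>0$ and a bounded function $\xi$ on $\mathbb R$, we put $\frac1{c+p}\xi(t)=\int_0^\infty e^{-ct'}\xi(t-t')\,dt'$. We begin with three elementary facts.

**Proposition 1.**

(i) Under Assumptions 1–2, the uniform equilibrium is locally exponentially stable if $\mu_1<m$.

(ii) $\mu^*\le2m$.

(iii) Some Hebbian network satisfying Assumptions 1–2, with $\mu_1\le g/\alpha+\frac54\log(9m)$, has a recalling equilibrium.

Proof: As computed in [1], an eigenvalue $w$ of $W$ on $E$ contributes to the Jacobian a $2\times2$ block with trace $w/m-1-\alpha$ and determinant $\alpha(1-w/m)+g/m$. The other eigenvalues are $-1$ and $-\alpha$. This gives (i).

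Now take $n=2$ and $W_{12}=W_{21}=wI$, which stores the patterns $[j,j]$ and has $\mu_1=w$. For $w=2m$ the trace is positive, which gives (ii).

For (iii), let $o_{i1}=0.9$ and $o_{ij}=0.1/(m-1)$ for $j>1$. Then $s=(w-g/\alpha)o$, $a=go/\alpha$ is an equilibrium provided that

$$(w-g/\alpha)\Big(0.9-\frac{0.1}{m-1}\Big)=\log(9(m-1)).\qquad\blacksquare$$

### 3.1 Periodic orbit analysis

Holding one pattern costs $g/\alpha$ in Proposition 1. This cost can be avoided if each minicolumn is active only for a limited time $T$. We construct such a solution for $g\le m^2$ and $m\ge m_0$.

Let $c_0$ be the absolute constant of Lemma 4 in Appendix A, and let $\varepsilon=c_0/40$. We fix three more absolute constants in this order: $\delta$ small, $C_1$ large, and $m_0$ large. Put

$$K=\min\{m^2/g,\sqrt m\}\ge1,\qquad T=\sqrt{\lambda/g}.$$

Here $\lambda$ is one of the two numbers $C_1\log(1+K)$ and $\delta^{-4}C_1\log(1+K)$, chosen so that $T\le\delta$ or $T\ge1/\delta$. Then, for an absolute constant $C_2$,

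$$gT(1+T)=\sqrt{g\lambda}+\lambda\le C_2\Theta.\tag{3}$$

The construction is needed only when

$$\alpha T(1+T)<\delta,\tag{4}$$

which we now assume. Let $L=m$ if $\alpha Tm\le2\varepsilon\lambda$. Otherwise let $L=\lfloor\varepsilon\lambda/(\alpha T)\rfloor<m/2$. Put $P=TL$. Since $Tm\ge\sqrt\lambda$, we have

$$L,P\ge1/\delta,\qquad \lambda\le m/2,\qquad \alpha P\le2\varepsilon\lambda,\qquad \alpha P\ge\varepsilon\lambda/2\ \text{ if }L<m.\tag{5}$$

**Learning rule.** Put $\varphi_{ij}=j+i/n$. Place the minicolumns with $j\le L$ at the points $\varphi_{ij}$ of the circle $\mathbb R/L\mathbb Z$. Any $n$ consecutive points form a pattern, and we store each of these once. For $j>L$, we store $[j,\dots,j]$ $n$ times. The Hebbian multiple is $w/n^2$, where $w=\kappa gT$ and $\kappa>0$ is to be determined.

Each block $W_{ik}$ with $i\ne k$ is nonnegative and has row sums $w/n$. Thus Assumptions 1–2 hold and $\mu_1\le w$.

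We seek a solution for which $(o_{ij},s_{ij})$ equals $(\eta,\lambda X)$ if $j\le L$ and $(\zeta,\lambda B)$ if $j>L$, all evaluated at $\tau=t/T-\varphi_{ij}$. The functions $\eta,X$ have period $L$, and $\zeta,B$ have period $1$. When $L=m$, everything involving $\zeta$ or $B$ is omitted. Define

$$\Delta(\tau)=\max\{1-|\tau|,0\},\qquad J_n\xi=\frac1n\sum_{0<|d|<n}\Delta(d/n)\,\xi(\cdot-d/n),$$

$$\mathcal G_\kappa=\frac1{T+p}\Big(\kappa J_n-\frac1{\alpha T+p}\Big).$$

Substituting into (1) and using $\lambda=gT^2$, we obtain a solution of period $P$ if

$$X=\mathcal G_\kappa\eta,\qquad B=\mathcal G_\kappa\zeta,\tag{6}$$

$$\eta=\frac{e^{\lambda X}}{Z},\qquad \zeta=\frac{e^{\lambda B}}{Z},\qquad Z(\tau)=\sum_{j=1}^Le^{\lambda X(\tau+j)}+(m-L)e^{\lambda B(\tau)}.\tag{7}$$

Integrating $(\log Z)'$ over $[0,1]$ shows that (7) implies

$$\int_0^L\eta X'+(m-L)\int_0^1\zeta B'=0.\tag{8}$$

Let $\eta_0$ be the $L$-periodic indicator of $[0,1]$, and let $\theta=e^{-c_0\lambda/4}$. Let $\mathcal S$ be the set of pairs $(\eta,\zeta)$, with the above periods and Lipschitz constant at most $\lambda^2$, such that

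$$0\le\eta\le1,\qquad 0\le\zeta\le\frac2m,\qquad \int_0^L|\eta-\eta_0|\le\delta,\qquad \int_{3/2}^{L-1/2}\eta\le\theta.$$

This set is nonempty, convex and compact in the uniform norm. Fix a smooth function $\chi$ supported in $(-2,3)$ with $\chi(\tau)=\tau$ on $[0,1]$, and extend it with period $L$. We define a map $\Psi$ on $\mathcal S$ in three steps.

Step 1: Choose $\kappa$ to solve the linear equation

$$\int_0^L\eta\,(\mathcal G_\kappa\eta)'+(m-L)\int_0^1\zeta\,(\mathcal G_\kappa\zeta)'=0.\tag{9}$$

Step 2: Set $X=\mathcal G_\kappa\eta+c\chi$, with $c$ chosen so that $X(0)=X(1)$.

Step 3: Let $\bar\zeta$ be the mean of $\zeta$, and set $B=\mathcal G_\kappa(\zeta-\bar\zeta+b)$. Let $\Psi(\eta,\zeta)=(\eta^+,\zeta^+)$ be the pair obtained from $X,B$ by (7). The number $b$ is chosen to equal the mean of $\zeta^+$.

**Lemma 1.** For all large $n$, $\Psi$ is a well-defined continuous map of $\mathcal S$ into itself, and $0<\kappa<1+T$ on $\mathcal S$.

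The proof is in Appendix B. The parameter $c$ is artificial and will be removed by (8). This device is classical in the derivation of the Lyapunov centre theorem from the Hopf theorem (cf. [11]).

**Theorem 1.** There are absolute constants $C_0,m_0$ with the following property. For $m\ge m_0$, $0<g\le m^2$ and $0<\alpha<1$, there are $n$ and a Hebbian $W$ satisfying Assumptions 1–2, with $\mu_1\le C_0\Theta$, for which (1) has a recalling equilibrium or a recalling periodic solution.

Proof: If (4) fails, then $g/\alpha\le gT(1+T)/\delta$. The result then follows from (3) and Proposition 1(iii).

If (4) holds, Lemma 1 and Schauder's theorem give a fixed point $(\eta,\zeta)$ of $\Psi$. At this point (7) holds and $b=\bar\zeta$, so $B=\mathcal G_\kappa\zeta$. Subtracting (9) from (8) gives $c\int_0^L\eta\chi'=0$. The integral is at least $1-\delta\max|\chi'|>0$. Hence $c=0$ and (6) holds. By (3), $\mu_1\le\kappa gT\le C_2\Theta$.

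At time $t$, the minicolumns on the circle with $t/T-\varphi_{ij}\in[0,1)$ form a stored pattern. Their average output is at least $\int_0^1\eta-\lambda^2/n\ge1-\delta-\lambda^2/n$. This exceeds $0.9$ for large $n$. $\blacksquare$

### 3.2 Equilibrium analysis

We now show that no network does better by more than a constant factor. For positive scalars or vectors, let

$$D(o\|b)=\sum\big(o\log(o/b)-o+b\big)\ge0,$$

where the sum is over coordinates. This function is convex in $b$.

**Lemma 2.** Let $0<o\le1$, $b>0$ and $1\le\beta\le m/2$. Then

(i) $(o-\frac1m)\log(mo)\ge(o-\frac1m)^2\log m$;

(ii) $(o-\frac1m)^2\le4\beta^2(b-\frac1m)^2+\dfrac{8D(o\|b)}{\log(1+\beta)}$.

Proof: By concavity, $\log(mo)/(o-\frac1m)$ decreases in $o$. Its value at $o=1$ exceeds $\log m$, which gives (i).

For (ii), we may assume $|b-\frac1m|<|o-\frac1m|/(2\beta)$. Then $b\le1/\beta$ and $|o-b|\ge\frac12|o-\frac1m|$. Taylor's formula and Chebyshev's integral inequality give

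$$\frac{D(o\|b)}{(o-b)^2}=\int_0^1\frac{(1-t)\,dt}{(1-t)b+to}\ge\int_0^1\frac{(1-t)\,dt}{1/\beta+t}\ge\frac12\log(1+\beta).\qquad\blacksquare$$

Every solution of (2) is bounded in forward time, because $u$ is bounded. Its $\omega$-limit set is a compact invariant subset of $E\times E$. By the Krylov–Bogolyubov theorem, this set carries an invariant probability measure. We fix one and write $\langle\cdot\rangle$ for its expectation. On the limit set,

$$y=\frac g{\alpha+p}u,\qquad x=\frac1{1+p}\Big(W-\frac g{\alpha+p}\Big)u.\tag{10}$$

The process $u(t)$ is stationary. Let $\rho$ be the sum of the spectral measures of its coordinates in an orthonormal eigenbasis of $W$ on $E$. For a real, proper, stable rational function $F$,

$$\langle u^TF(p)u\rangle=\int\operatorname{Re}F(i\omega)\,d\rho,\qquad \langle|F(p)u|^2\rangle=\int|F(i\omega)|^2\,d\rho.$$

Applying the first formula to each coordinate gives

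$$\langle u^TF(p)Wu\rangle\le\mu\langle u^TF(p)u\rangle\quad\text{if }\mu\ge\mu_1\text{ and }\operatorname{Re}F(i\omega)\ge0\text{ for all }\omega.\tag{11}$$

Denote

$$U=\langle|u|^2\rangle,\qquad V=\Big\langle u^T\frac1{1+p}u\Big\rangle=\int\frac{d\rho}{1+\omega^2}\le U.$$

The function $\Phi(x)=\sum_i\log(\frac1m\sum_je^{x_{ij}})$ is nonnegative on $E$, and $\dot\Phi=u^T\dot x$. Hence $\langle u^T\dot x\rangle=0$. Also, $u^Tx=\sum u_{ij}\log(mo_{ij})$. By Lemma 2(i) and (10),

$$U\log m\le\langle u^Tx\rangle=\langle u^T(1+p)x\rangle\le\mu_1U.\tag{12}$$

We next compare the output with a weighted average of its past. Put

$$\sigma=\frac{2g}m,\qquad \nu=\alpha+\sigma,\qquad v=\frac\sigma{\nu+p}u,$$

$$\tilde o(t)=\frac{\mathbf 1}m+v(t)=\frac\alpha\nu\,\frac{\mathbf 1}m+\sigma\int_0^\infty e^{-\nu t'}o(t-t')\,dt'.\tag{13}$$

The weights in (13) sum to one. Let $H=\langle D(o\|\tilde o)\rangle$. The following lemma says that weak connections force $o$ to be close to $\tilde o$, and $\tilde o$ to be close to uniform.

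**Lemma 3.** If $\mu_1\le\mu$ and $0<\mu\le m/4$, then

$$H\le\frac{4\mu^2}gU,\qquad \langle|v|^2\rangle\le\frac{6\mu}mU.$$

Proof: We have $0\le\operatorname{Re}\frac{\alpha+i\omega}{1+i\omega}\le1$. Thus (10) and (11) give

$$0\le\alpha\langle u^Tx\rangle=\langle u^T(\alpha+p)x\rangle\le\mu U-gV.\tag{14}$$

Put $r=\frac1{1+p}v$ and $N=-\langle u^Tr\rangle$. We derive two inequalities between $H$ and $N$.

If $o'$ is the softmax of $x'\in E$, then

$$D(o\|o')=u^T(x-x')-\Phi(x)+\Phi(x').$$

Hence $D(o\|\mathbf 1/m)\le u^Tx$. By stationarity,

$$\langle D(o(t)\|o(t-t'))\rangle=\langle u(t)^T(x(t)-x(t-t'))\rangle.$$

Convexity and (13) now give

$$H\le\Big\langle u^T\Big(1-\frac\sigma{\nu+p}\Big)x\Big\rangle=\langle u^TF(p)Wu\rangle+\frac g\sigma N,$$

where

$$F(p)=\frac{\alpha+p}{(\nu+p)(1+p)}=\frac1{1+p}-\frac\sigma{(\nu+p)(1+p)}.$$

Since $\operatorname{Re}F(i\omega)=\dfrac{\alpha\nu+(1+\sigma)\omega^2}{(\nu^2+\omega^2)(1+\omega^2)}\ge0$, (11) yields

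$$H\le\mu(V+N)+\frac m2N.\tag{15}$$

For the second inequality, let $\hat o=\mathbf 1/m+r=\frac1{1+p}\tilde o$. Its coordinates are bounded away from zero, and $\frac d{dt}\log\hat o_{ij}=\tilde o_{ij}/\hat o_{ij}-1$. Therefore $\langle\tilde o_{ij}/\hat o_{ij}\rangle=1$. The vector with coordinates $b_{ij}=\tilde o_{ij}/(m\hat o_{ij})$ thus has expected sum $n$, and

$$0\le\langle D(o\|b)\rangle=H+\Big\langle\sum o_{ij}\log(1+mr_{ij})\Big\rangle\le H+m\langle o^Tr\rangle=H-mN.\tag{16}$$

The last equality uses $r\in E$.

Inserting $N\le H/m$ into (15) gives $H\le\mu V+\frac34H$. Hence $H\le4\mu V$, and (14) proves the first claim.

From (15), (16) and $0\le H\le4\mu V$, we also obtain $-2\mu V/m\le N\le V$. Finally,

$$\sigma V+(\sigma-1)N=\int\frac{\sigma^2\omega^2+\sigma\nu(1+\alpha)}{(\nu^2+\omega^2)(1+\omega^2)}\,d\rho\ge\int\frac{\sigma^2\,d\rho}{\nu^2+\omega^2}=\langle|v|^2\rangle.$$

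By (14), $\langle|v|^2\rangle\le2\sigma V+2\mu V/m\le6\mu U/m$. $\blacksquare$

**Theorem 2.** Suppose that Assumptions 1–2 hold. If

$$\mu_1<\max\Big\{\log m,\ \frac1{32}\sqrt{g\log(1+m^2/g)}\Big\},$$

then the uniform equilibrium of (1) is globally asymptotically stable.

Proof: We first show that $U=0$. If $\mu_1<\log m$, this follows from (12).

Otherwise put $t=m^2/g$, $\ell=\log(1+t)$, $\mu=\sqrt{g\ell}/32$ and $\beta=(1+t)^{1/8}$. Then $\mu>\mu_1\ge\log m$. The inequality $\log(1+t)\le t/\sqrt{1+t}$ gives

$$1\le\beta^2\le\sqrt{t/\ell}=\frac m{32\mu}.$$

In particular, $\mu\le m/4$ and $\beta\le m/2$. We apply Lemma 2(ii) to each pair $o_{ij},\tilde o_{ij}$ and then use Lemma 3:

$$U\le\Big(\frac{24\beta^2\mu}m+\frac{32\mu^2}{g\log(1+\beta)}\Big)U\le\Big(\frac34+\frac\ell{32\log(1+\beta)}\Big)U.$$

Since $\log(1+\beta)>\ell/8$, the last coefficient is less than one. Hence $U=0$.

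Thus $u$ vanishes on the support of the measure. The support is invariant, so by (10) it is the origin. Every $\omega$-limit set therefore contains the origin. The hypothesis implies $\mu_1<m$, so the origin is locally asymptotically stable by Proposition 1(i). Consequently every solution converges to it. $\blacksquare$

Combining the two theorems answers the question of Section 2.

**Theorem 3.** There is an absolute constant $C$ such that, for all $m\ge2$, $g>0$ and $0<\alpha<1$,

$$\frac{\Theta}{33}\le\mu^*(m,g,\alpha)\le C\Theta.$$

Proof: The maximum in Theorem 2 is at least $\Theta/33$. For $m\ge m_0$ and $g\le m^2$, the upper bound follows from Theorem 1. If $g\ge m^2$, then $\Theta\ge m\sqrt{\log2}$. If $m<m_0$, then $\Theta\ge(m/m_0)\log2$. In these two cases Proposition 1(ii) applies. $\blacksquare$

Table 1 lists the resulting regimes.

**Table 1.** Order of the recall threshold, uniformly in $\alpha$

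| Adaptation gain | Order of $\mu^*$ |
|---|---|
| $g\le\log m$ | $\log m$ |
| $\log m\le g\le m^{3/2}$ | $\sqrt{g\log m}$ |
| $m^{3/2}\le g\le m^2$ | $\sqrt{g\log(2m^2/g)}$ |
| $g\ge m^2$ | $m$ |

**Remark 2.** Theorem 2 places no bound on $n$ or on the negative eigenvalues of $W$. For $m\ge55$ it contains Proposition 2 of [1], since then $\log m>4>2(1+\alpha)$. For small $m$, the explicit condition of [1] can be better.

## 4 Examples

An equilibrium of (2) satisfies $x=(W-\frac g\alpha I)u$ and $u^Tx\ge0$. A non-uniform equilibrium therefore requires $\mu_1\ge g/\alpha$.

First take $g=m$, with $m$ large. Every network with $\mu_1\le\frac1{32}\sqrt{m\log m}$ forgets every initial state. Some Hebbian network with $\mu_1=O(\sqrt{m\log m})$ has a recalling solution. In that network, the uniform equilibrium is the only equilibrium and is exponentially stable. The recalling solution is thus a nonconstant periodic orbit, and $\mu_1$ is a vanishing fraction of the Hopf value.

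Next fix $g=1$ and $m\ge m_0$, and let $\alpha\to0$. The connection strength needed to hold one pattern tends to infinity. The strength needed for periodic recall stays of order $\log m$.

## 5 Conclusion

Under Assumptions 1–2, with any number of hypercolumns, the least connection strength that prevents global convergence to the uniform state has order $\log m+\sqrt{g\log(1+m^2/g)}$. For large $m$, the Hopf value has the same order only when $g$ is at least of order $m^2$. We have not determined the best constants, the least number of hypercolumns needed, or whether an attracting orbit attains this order.

## Appendix A. Shape of the pulse

On $[-2,3]$, let $A_0(\tau)=\min\{\max\{\tau,0\},1\}$ and $Q=\Delta*\eta_0$. The function $Q$ is symmetric about $1/2$. It equals $0$ on $[-2,-1]$, $(\tau+1)^2/2$ on $[-1,0]$, and $\frac12+\tau-\tau^2$ on $[0,1]$. Thus $\int_0^1Q=2/3$.

**Lemma 4.** Let $Y$ be $\frac34Q-A_0$ or $\frac12Q'$. Then $\int_0^1Y=0$. There are absolute constants $c_0,\delta_0\in(0,1)$ such that every $X\in C^1[-2,3]$ with $X(0)=X(1)$ and $|X'-Y|\le\delta_0$ satisfies

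$$X\ge X(0)\ \text{ on }[0,1],\qquad X(\tau)\le X(0)-c_0\operatorname{dist}(\tau,[0,1])\ \text{ on }[-2,3]\setminus[0,1].\tag{17}$$

Proof: The function $\frac34Q-A_0$ is nonnegative on $[-2,0]$ and at most $-5/8$ on $[1,3]$. On $[0,1]$ it decreases from $3/8$ to $-5/8$ and has integral zero. The function $\frac12Q'$ has the primitive $\frac12(Q-\frac12)$.

In both cases, $\int_0^\tau Y$ has simple zeros at $0$ and $1$, is positive between them, and is negative elsewhere. For small $\delta_0$, (17) follows near the two zeros from the closeness of the derivatives, and elsewhere from the closeness of the functions. $\blacksquare$

## Appendix B. Proof of Lemma 1

All constants in $O(\cdot)$ are absolute and independent of $\delta$, $C_1$ and $m_0$. In parts (I)–(IV) we replace $J_n$ by its limit $J\xi=\Delta*\xi$. Put

$$R=\frac1{T+p},\qquad A=\frac1{\alpha T+p}\eta.$$

Note that $TR$ is an averaging operator. We will also use

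$$\alpha TRA(\tau)=\int_0^\infty h(Tt)\,\eta(\tau-t)\,dt,\qquad h(t)=\alpha\int_0^te^{-(t-t')-\alpha t'}dt'\le\min\{t,\,2\alpha e^{-\alpha t/2}\}.\tag{18}$$

**(I) The derivative of $B$.** Since $J\zeta$ is constant, $B'=(\mathcal G_\kappa\zeta)'=-R\xi$, where $\xi=\zeta-\frac{\alpha T}{\alpha T+p}\zeta$. This function has mean zero and $|\xi|\le2/m$. If $\hat\xi$ is a periodic primitive of $\xi$, then $R\xi=\hat\xi-TR\hat\xi$. Hence

$$|B'|\le\frac2m\min\{1,1/T\}.\tag{19}$$

The second term of (9) is therefore independent of $\kappa$, and it is $O(\delta\min\{1,1/T\})$.

**(II) The pulse.** Write $(\mathcal G_\kappa\eta)'=\kappa F_1-F_2$, where

$$F_1=R(J\eta)'=J\eta-TRJ\eta,\qquad F_2=R\eta-\alpha TRA.$$

*Case $T\le\delta$.* By (5), the $L$-periodizations of the kernels $\Delta(t)$, $e^{-Tt}$ and $h(Tt)$ are $O(1)$. For the last one, use $\sum_{j\ge1}2\alpha e^{-j\alpha P/2}\le4/P$. Hence $F_1,F_2=O(1)$ everywhere and $TRJ\eta=O(\delta)$. Moreover, replacing $\eta$ by $\eta_0$ changes $F_1$ and $F_2$ by $O(\delta)$.

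For $\eta_0$, on $[-2,3]$, we have $R\eta_0=A_0+O(T+e^{-P})$, and the integral in (18) is $O(T+1/P)$. Thus

$$F_1=Q+O(\delta),\qquad F_2=A_0+O(\delta)\qquad\text{on }[-2,3].$$

It follows that $\int_0^L\eta F_1=\frac23+O(\delta)$ and $\int_0^L\eta F_2=\frac12+O(\delta)$. So (9) has the unique solution $\kappa=\frac34+O(\delta)$, and $(\mathcal G_\kappa\eta)'=\frac34Q-A_0+O(\delta)$ on $[-2,3]$.

*Case $T\ge1/\delta$.* We have

$$TF_1=\Delta'*\eta-R(J\eta)'',\qquad (J\eta)''=\eta(\cdot+1)-2\eta+\eta(\cdot-1).$$

Thus $TF_1=O(1)$ everywhere, and $TF_1=Q'+O(\delta)$ on $[-2,3]$. Since $\Delta'$ is odd, $\int_0^L\eta\,(\Delta'*\eta)=0$. Also $\int_0^L|TR\eta-\eta_0|\le\delta+2/T$. Therefore

$$T^2\int_0^L\eta F_1=-\int_0^L\eta\,TR(J\eta)''=2+O(\delta).$$

By (4) and (5),

$$0\le\alpha TA\le\frac{2\alpha T}{1-e^{-\alpha P}}\le2(\alpha T+1/L)=O(\delta).$$

Hence $TF_2=O(1)$ and $T\int_0^L\eta F_2=1+O(\delta)$. So (9) has the unique solution $\kappa=T(\frac12+O(\delta))$, and $(\mathcal G_\kappa\eta)'=\frac12Q'+O(\delta)$ on $[-2,3]$.

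In both cases, $0<\kappa<1+T$, $c=O(\delta)$, and $X'=O(1)$ everywhere. Lemma 4 then gives (17).

The operator $\mathcal G_\kappa$ multiplies constants by $-\Gamma$, where by (4)

$$\Gamma=\frac{1-\kappa\alpha T}{\alpha T^2}\ge\frac1{2T^2}.$$

The mean of $\zeta^+$ is therefore a decreasing function of $b$, and Step 3 determines $b$ uniquely. The derivatives of $\eta^+$ and $\zeta^+$ are $O(\lambda)$, so they are at most $\lambda^2/2$ in absolute value.

For every $\tau$, some $\tau+j$ lies in $[0,1]$ modulo $L$. Hence $Z\ge e^{\lambda X(0)}$ by (17), and

$$\eta^+\le e^{\lambda(X-X(0))},\qquad \zeta^+\le e^{\lambda(B-X(0))}.\tag{20}$$

**(III) The rest of the circle.** Since $\int_0^L\eta\ge1/2$,

$$\alpha A\ge\frac\alpha{2(e^{\alpha P}-1)}\ge\gamma:=\frac{e^{-\alpha P}}{2P}.$$

If $K=\sqrt m$, then $m=K^2$. If $K=m^2/g$, then $P\le\sqrt{K\lambda}$, so $1/\gamma\le2\sqrt{K\lambda}\,e^{c_0\lambda/20}$ by (5). As $K\le e^{\lambda/C_1}$, in both cases

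$$\min\{m,1/\gamma\}\le e^{c_0\lambda/8}.\tag{21}$$

On $I=[3,L-2]$, where $\chi=0$, we have

$$X''+TX'=\kappa\Delta'*\eta-\eta+\alpha TA\ge T\gamma-f,\qquad f=\eta+\kappa|\Delta'|*\eta.$$

The definition of $\mathcal S$ gives $\int_If\le(1+2\kappa)\theta\le(3+2T)\theta$.

Use the coordinate $t=\tau-3\in[0,l]$, where $l=L-5$, and put $d=\min\{t,l-t\}$. The Dirichlet Green function $G(t,t')$ of $-(p^2+Tp)$ satisfies

$$\partial_tG=\frac{1-e^{-T(l-t')}}{1-e^{-Tl}}\,e^{-Tt}-e^{-T(t-t')}\mathbf 1_{t>t'}.$$

Thus $0\le G\le\min\{d,1/T\}$. The function

$$\psi(t)=T\gamma\int_0^lG(t,t')\,dt'=\gamma\Big(l\,\frac{1-e^{-Tt}}{1-e^{-Tl}}-t\Big)$$

is concave, and $\psi(l/2)=\frac{\gamma l}2\tanh\frac{Tl}4\ge\frac{\gamma l}4$. Hence $\psi\ge\gamma d/2$.

By (17), $X\le X(0)-2c_0$ at both ends of $I$. Solutions of the homogeneous equation are monotone, so

$$X-X(0)\le-2c_0+2\theta-(\gamma/2-3\theta)d\qquad\text{on }I.$$

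We now use (20) and (21). If $m\le e^{c_0\lambda/8}$, then $2\theta+3\theta m\le c_0$, so $\int_I\eta^+\le me^{-c_0\lambda}$. Otherwise $3\theta\le\gamma/4$, so $\int_I\eta^+\le8e^{-c_0\lambda}/(\lambda\gamma)$. In either case the integral is at most $e^{-7c_0\lambda/8}$. Together with (17), this gives

$$\int_{3/2}^{L-1/2}\eta^+\le4e^{-c_0\lambda/2}\le\frac\theta2,\qquad \int_1^L\eta^+\le\theta+\frac2{c_0\lambda}\le\frac\delta8.\tag{22}$$

**(IV) The minicolumns outside the circle.** Their mean total output is $q=(m-L)b$. We show that $q\le\delta/4$, and may assume $L<m$.

The mean of $B$ is $-\Gamma b$, and $\lambda\Gamma b\ge gq/(2m)$. By (5), (19) and (20),

$$\log q+\frac{gq}{2m}\le\log m+1-\lambda X(0).$$

By (17), $X(0)\ge2c_0+X(-2)\ge2c_0-RA(-2)$. The mass of $\eta$ is at most $\theta$ on $[2-L,-2]$ and at most $2$ on each period. Thus (18) and (5) give

$$RA(-2)\le\frac2T\Big(\theta+\frac{2e^{-\alpha T(L-4)/2}}{1-e^{-\alpha P/2}}\Big)=O\big(e^{-\varepsilon\lambda/4}/T\big).$$

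Consequently,

$$\log q+\frac{gq}{2m}\le\log m+1-2c_0\lambda+O\big(\sqrt{g\lambda}\,e^{-\varepsilon\lambda/4}\big).\tag{23}$$

If $K=\sqrt m$, then $m=K^2$ and $g\le K^3$. For large $C_1$ the right side of (23) is at most $-c_0\lambda$, so $q\le\delta/4$.

If $K=m^2/g$, then $g\ge m^{3/2}$. Suppose that $q>\delta/4$. Multiplying (23) by $2m/g$ gives

$$q\le\frac{2\log(4em/\delta)}{\sqrt m}+O\big(\sqrt{K\lambda}\,e^{-\varepsilon\lambda/4}\big)<\frac\delta4$$

for large $C_1$ and $m_0$, a contradiction.

By (7), $\int_0^L\eta^++q=1$. Hence (22) gives

$$\int_0^L|\eta^+-\eta_0|=2\int_1^L\eta^++q\le\frac\delta2.$$

**(V) Finite $n$.** Keep all other parameters fixed. The functions in $\mathcal S$ are uniformly bounded and Lipschitz, so $J_n\to J$ uniformly on them. The operator $R$ is bounded from $C^0$ to $C^1$. The coefficient of $\kappa$ in (9) stays away from zero, and $b-\int_0^1\zeta^+$ has derivative at least one in $b$.

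It follows that, for large $n$, the quantities $\kappa$, $c$, $b$ and $(\eta^+,\zeta^+)\in C^1$ are defined and continuous on $\mathcal S$. They converge uniformly to those studied above. The bounds on $\kappa$, on the Lipschitz constants and on the two integrals were proved with a margin, so they persist. The bounds $0\le\eta^+\le1$ and $0\le\zeta^+\le1/(m-L)\le2/m$ follow from (7). Thus $\Psi(\mathcal S)\subset\mathcal S$. $\blacksquare$
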